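# Truncated Free Energies and Sphere Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many variational states per data point truncated variational EM needs when a Gaussian mixture may use arbitrarily many clusters. For a bounded, compactly supported data density on $\mathbb R^D$, no fixed number suffices. We study the least number $K$ for which the truncated free energy can come within $\varepsilon$ of the ideal log-likelihood. If the clusters share one variance, the upper limit of $K/\log^D(1/\varepsilon)$ lies between two constants that do not depend on the data. One is given by the densest lattice sphere packing and the other by the Cohn–Elkies bound. They coincide in dimensions 1, 8 and 24 and, by a recent preprint, in dimension 2. In dimensions 8 and 24, asymptotically optimal mixtures crystallize: their means locally form the $E_8$ or the Leech lattice. Finally, we show that individual variances change the order of growth. They reduce $K$ to $O(\log^{D/2+1}(1/\varepsilon))$, while no choice of covariances can go below the order $\log^{D/2}(1/\varepsilon)$.

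## 1 Introduction

Truncated variational expectation maximization (TV-EM; Lücke, 2016) restricts each posterior to a small set of hidden states. For a mixture model, the optimal set of size $K$ consists of the clusters with the largest joint probabilities, and the free energy is the logarithm of their sum. The case $K=1$ is 'hard EM', and exact EM is obtained if all clusters are kept. Small values of $K$ have been found to work well in practice (Hughes and Sudderth, 2016; Lücke and Forster, 2019), and they allow for iterations whose cost is sublinear in the number of clusters (Forster and Lücke, 2018).

For such algorithms, adding clusters is comparatively cheap, while adding variational states is expensive. Gaussian mixtures with enough clusters are universal density approximators. It is therefore natural to ask how much of this property survives if the number of clusters is free and only $K$ is limited. To our knowledge, this question has not been studied. We find that it leads to the sphere packing problem.

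Sec. 2 states the problem and the results, and Sec. 3 discusses earlier work. Sec. 4 constructs good mixtures, and Sec. 5 derives the matching lower bound. Sec. 6 applies these tools to the structure of optimal mixtures and to individual variances. Sec. 7 discusses the scope of the results.

## 2 The Number of Variational States – Summary of the Results

### 2.1 Problem Description and Notation

Throughout, $D$ is fixed and the data density $p$ is a bounded probability density on $\mathbb R^D$ with compact support. A mixture with parameters $\Theta$ has finitely many clusters $c$, with proportions $w_c$ and Gaussian densities $\mathcal N_c=\mathcal N(\cdot\,;\mu_c,\Sigma_c)$. We write

$$f(y)=\sum_c w_c\,\mathcal N_c(y),\qquad f_K(y)=\max_{|\mathcal K|\le K}\ \sum_{c\in\mathcal K}w_c\,\mathcal N_c(y).$$

After a full truncated E-step, the free energy of data $y^{(1)},\dots,y^{(N)}$ equals $\sum_n\log f_K(y^{(n)})$ (Lücke, 2016, Props. 3 and 7). Its expectation per data point falls short of the ideal log-likelihood $\int p\log p$ by the *gap*

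$$G_K(\Theta)=\int p\,\log\frac{p}{f_K}.$$

The gap is the sum of the model error $D_{\rm KL}(p,f)$ and the average KL-divergence between truncated and exact posteriors.

For a level $L=\log(1/\varepsilon)$, we consider the least $K$ for which some mixture, of any size, has $G_K\le e^{-L}$. We denote this number by

- $K_{\rm sh}(L)$ for a shared variance, $\Sigma_c=\sigma^2I$;
- $K_{\rm ind}(L)$ for individual variances, $\Sigma_c=\sigma_c^2I$;
- $K_{\rm full}(L)$ for arbitrary covariances.

In all three cases the proportions, means and variances are free parameters.

We use $\hat u(\xi)=\int u(y)e^{-2\pi i\xi\cdot y}dy$. The volume of the unit ball is $V_D$, and $\phi_\sigma=\mathcal N(\cdot\,;0,\sigma^2I)$. Constants implied by $\lesssim$ and $O(\cdot)$ depend neither on $L$ nor on the mixture. The spectral tail of the data is

$$\tau(s)=\int_{|\xi|>s}|\hat p(\xi)|^2\,d\xi .$$

We say that $p$ has a *power-law spectrum* if $-\log\tau(s)/\log s$ has a finite positive limit. Uniform densities on balls and boxes are examples, with limit one.

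Two geometric numbers will appear. The first, $\varrho_{\rm lat}$, is the largest minimal distance of a lattice of covolume one. For the second, call a real, bounded, continuous and integrable $g$ an *auxiliary function of radius $\varrho$* if

$$g(0)=\hat g(0)=1,\qquad \hat g\ge0,\qquad g(\xi)\le0\ \text{ for }|\xi|\ge\varrho .$$

Let $\varrho_{\rm LP}$ be the infimum of such radii. Finally, put

$$\kappa(\varrho)=\frac{V_D}{(\sqrt2\,\pi\varrho)^D}.$$

### 2.2 Main Results

**Result A (shared variance).** For every $p$,

$$\kappa(\varrho_{\rm LP})\ \le\ \limsup_{L\to\infty}\frac{K_{\rm sh}(L)}{L^D}\ \le\ \kappa(\varrho_{\rm lat}).\tag{1}$$

If $p$ has a power-law spectrum, the lower limit obeys the same bounds.

The two sides of (1) have a common value $\kappa_D$ in the following dimensions (see Sec. 3).

| $D$ | lattice $\Lambda_D$ | $\varrho_{\rm lat}^2$ | $\kappa_D$ |
|---|---|---|---|
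| 1 | $\mathbb Z$ | $1$ | $\sqrt2/\pi$ |
| 2 | hexagonal | $2/\sqrt3$ | $\sqrt3/(4\pi)$ |
| 8 | $E_8$ | $2$ | $1/(6144\,\pi^4)$ |
| 24 | Leech | $4$ | $1/(2^{36}\,12!\,\pi^{12})$ |

In these dimensions, and for power-law spectra, the infimum of the gap with $K$ states is thus $\exp\big(-(1+o(1))(K/\kappa_D)^{1/D}\big)$. On the line, each further state asymptotically divides the gap by $e^{\pi/\sqrt2}\approx9.2$ on average. For general $p$, the upper limit in (1) cannot be replaced by a limit (see the Appendix).

The next result refers to *regular* sequences of levels, which are defined in Sec. 5.2. Every $p$ has one, and for a power-law spectrum every sequence $L\to\infty$ is regular.

**Result B (crystallization).** Let $D\in\{1,8,24\}$. Along a regular sequence, consider any shared-variance mixtures with $G_K\le e^{-L}$ and $K=(\kappa_D+o(1))L^D$. Let $h_0=2\pi\varrho_{\rm lat}\,\sigma/\sqrt L$, and draw $Y$ from $p$. Then the random measure

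$$\sum_c\frac{w_c}{h_0^D\,p(Y)}\ \delta_{(\mu_c-Y)/h_0}\tag{2}$$

converges in probability, in the vague topology, to the set of counting measures of isometric copies of $\Lambda_D$.

Near a typical data point, the means therefore form the lattice and the proportions become equal.

**Result C (individual variances).** For every $p$ and all large $L$,

$$L^{D/2}\ \lesssim\ K_{\rm full}(L)\ \le\ K_{\rm ind}(L)\ \lesssim\ L^{D/2+1}.$$

In particular, for each fixed $K$ the gap is bounded away from zero over all Gaussian mixtures. For $D\ge3$, individual variances improve on the order $L^D$ of Result A.

## 3 Gaussian Approximation, Sphere Packing and Related Work

Approximation by finite Gaussian mixtures is usually studied without a locality constraint. Nguyen (2026) characterizes approximability in KL-divergence, and Ma, Wu and Yang (2024) obtain rates in the total number of clusters. Here the total number is free, and we count only the clusters used at one point.

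The ideas behind our constructions are classical. Gaussians on a grid sum to a constant up to an exponentially small error (Maz'ya and Schmidt, 2007). Duals of dense packings are good sampling lattices (Künsch, Agrell and Hamprecht, 2005). Aliasing is balanced against truncation for the trapezoidal rule (Trefethen and Weideman, 2014), and residuals are fitted at successively finer scales in multilevel interpolation (Floater and Iske, 1996).

The work closest to our lower bound is by Cohen, Cohn and Viazovska (2026). They exchange space and frequency in the bound of Cohn and Elkies (2003), and show that the $E_8$ and Leech lattices uniquely maximize the spectral gap among invariant point processes of unit intensity. We use the same exchange in Prop. 6 and the same even-lattice argument, which goes back to Cohn and Elkies, in Prop. 7. Their setting supplies stationarity, equal weights, a given intensity and an exact spectral gap. A fitted mixture has none of these properties, and our main task is to derive substitutes from the value of the free energy alone.

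We use the following known facts.

**(F1)** $\varrho_{\rm lat}\le\varrho_{\rm LP}\le2\varrho_{\rm lat}$. The first inequality is the Cohn–Elkies bound. For the second, the autocorrelation of the ball of unit volume is an auxiliary function of radius $2V_D^{-1/D}$, while $\varrho_{\rm lat}\ge V_D^{-1/D}$ by the Minkowski–Hlawka theorem.

**(F2)** For $D\in\{1,8,24\}$ there is an auxiliary function $g$ of radius $\varrho_{\rm lat}$ such that $\hat g(x)=0$ only if $|x|$ is the length of a vector of $\Lambda_D$. For $D=1$ take $g(\xi)=\max\{1-|\xi|,0\}$. The other cases are due to Viazovska (2017) and Cohn et al. (2017). For the zeros, see also Cohen, Cohn and Viazovska (2026, Sec. 3).

**(F3)** For $D=2$, $\varrho_{\rm LP}=\varrho_{\rm lat}$. This is the result of a computer-assisted preprint (OpenAI, 2026). We use it only for the planar row of the table.

**(F4)** Up to isometry, $E_8$ is the only even unimodular lattice in $\mathbb R^8$, and the Leech lattice is the only one in $\mathbb R^{24}$ with minimal distance at least 2. Their covering radii are $1$ and $\sqrt2$ (Conway and Sloane, 1999).

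## 4 Truncated Free Energies of Periodic Mixtures

We first reduce upper bounds to the approximation of a constant. A *periodic pattern* is a family of terms $b_j\phi_{\sigma_j}(x-m_j)$, $b_j>0$, that is invariant under a lattice of translations and has finitely many orbits. Let $S(x)$ be the sum of all terms at $x$, and $S_K(x)$ the sum of the $K$ largest. Brackets $\langle\cdot\rangle$ denote the average over a period.

**Proposition 1**
Consider a periodic pattern with $\langle S\rangle\le1$. For every $p$, $K$ and $\eta>0$ there is a mixture with

$$G_K\le-\langle\log S_K\rangle+\eta .$$

Its covariances are $t^2\sigma_j^2I$ for a single $t>0$.

**Proof**
There is a continuous, compactly supported density $q$ that is positive on $\operatorname{supp}p$ and satisfies $\int p\log(p/q)\le\eta/2$. To obtain it, mollify $p$ and mix in, with a small weight $\alpha$, a fixed continuous, compactly supported density that is positive on $\operatorname{supp}p$. As the mollifier shrinks, bounded convergence shows that the divergence tends to at most $-\log(1-\alpha)$.

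Take means $tm_j$, standard deviations $t\sigma_j$ and proportions $t^Db_jq(tm_j)/Z_t$, where $Z_t$ normalizes. Only finitely many proportions are non-zero. By Riemann summation, $Z_t\to\langle S\rangle\le1$ as $t\to0$. The $j$-th joint probability at $y$ equals

$$Z_t^{-1}\,q(tm_j)\;b_j\phi_{\sigma_j}(y/t-m_j).$$

By periodicity, the $K$ largest terms of the pattern at $x$ have their centers within a fixed distance of $x$. Hence $f_K(y)\ge(1-o(1))\,q(y)S_K(y/t)$, uniformly on $\operatorname{supp}p$. As $\log S_K$ is bounded and periodic, $\int p(y)\log S_K(y/t)\,dy\to\langle\log S_K\rangle$. A small $t$ gives the claim. □

Let $\Gamma$ be a lattice of covolume $v$ with a fundamental cell contained in the ball of radius $d$ about the origin. For $R\ge2d$ and all $x$, comparing each lattice point with its cell gives

$$\#\{m\in\Gamma:|m-x|\le R\}\le V_D(R+d)^D/v,\tag{3}$$

$$\sum_{m\in\Gamma,\ |m-x|>R}v\,\phi_1(x-m)\le\int_{|z|>R-d}e^{-(|z|-d)^2/2}dz\lesssim(R+1)^De^{-(R-2d)^2/2}.\tag{4}$$

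**Proposition 2**
For every $p$, $K_{\rm sh}(L)\le(\kappa(\varrho_{\rm lat})+o(1))L^D$.

**Proof**
Let $\Lambda$ have covolume one and minimal distance $\varrho=\varrho_{\rm lat}$, and let $\Lambda^*$ be its dual. Put

$$L'=L+\sqrt L,\qquad R=\sqrt{2L'},\qquad h=2\pi\varrho/\sqrt{L'} .$$

Consider the pattern $h^D\phi_1(x-m)$, $m\in h\Lambda^*$. Poisson summation gives

$$S(x)=\sum_{k\in\Lambda}e^{-L'|k|^2/(2\varrho^2)}\,e^{2\pi ik\cdot x/h}.$$

Thus $\langle S\rangle=1$ and $|S-1|\lesssim e^{-L'/2}$.

We apply (3) and (4) with $d=O(L^{-1/2})$ and choose

$$K=\big\lceil V_D(R+d)^D/h^D\big\rceil=(\kappa(\varrho)+o(1))L^D .$$

Since $Rd=O(1)$, we obtain $0\le S-S_K\lesssim L^{D/2}e^{-L'}$. For $z\ge1/2$ we have $-\log z\le(1-z)+(1-z)^2$, so

$$-\langle\log S_K\rangle\le\langle S-S_K\rangle+\langle(1-S_K)^2\rangle\lesssim L^{D/2}e^{-L'}=o(e^{-L}).$$

Prop. 1 completes the proof. □

In this construction the lost tails enter the gap linearly, while the ripples of $S$ enter quadratically. The next section shows that every shared-variance mixture faces the same balance.

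## 5 Lower Bounds on the Number of States

### 5.1 Consequences of a Small Gap

Let $A_c$ be the set of points at which cluster $c$ is among the $K$ selected ones, with ties broken by index. Let $\beta_c=\int_{\mathbb R^D\setminus A_c}\mathcal N_c$ be the fraction of the cluster that is lost by truncation. Note that $\sum_c\mathbf 1_{A_c}\le K$.

**Proposition 3**
For arbitrary covariances, $G_K\le\varepsilon$ implies

$$\sum_cw_c\beta_c\le\varepsilon\qquad\text{and}\qquad\|\sqrt f-\sqrt p\|_2^2\le2\varepsilon .$$

**Proof**
We have $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ for $a\ge0$, $b>0$. As $\int p=\int f=1$,

$$G_K=\int\Big(p\log\frac p{f_K}-p+f_K\Big)+\int(f-f_K)\ \ge\ \|\sqrt p-\sqrt{f_K}\|_2^2+\int(f-f_K).$$

The last integral equals $\sum_cw_c\beta_c$ and is at least $\|\sqrt f-\sqrt{f_K}\|_2^2$. Both claims follow. □

### 5.2 Regular Levels and Deconvolution

At a particular level, the data may happen to contain exactly the ripples of a sparse arrangement of Gaussians. The following definition selects levels at which such a coincidence cannot help.

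A sequence of levels $L\to\infty$ is *regular* if there are frequencies $s_L>0$ with the following properties.

**(R1)** $L/s_L\to0$ and $e^L\tau(s_L)\to\infty$.

**(R2)** For every $\alpha\in(0,1)$ there is a constant $M_\alpha$ such that, for all $s\ge0$ and all large $L$ in the sequence,

$$\tau(s)\le M_\alpha\exp\big(-\alpha L\min\{1,s/s_L\}\big).$$

**Proposition 4**
Every $p$ has a regular sequence. If $p$ has a power-law spectrum, every sequence $L\to\infty$ is regular.

**Proof**
The function $\hat p$ is real-analytic, square-integrable and not identically zero. Hence $T(s)=1+\log(\tau(0)/\tau(s))$ is finite and continuous, and it increases from $1$ to $\infty$.

Suppose that $T(s)\ge\gamma s$ for some $\gamma>0$ and all $s$. The Cauchy–Schwarz inequality on shells then gives $\int|\hat p|\,e^{\gamma|\xi|/4}<\infty$. So $p$ agrees almost everywhere with a real-analytic function, which is impossible for a compactly supported density. Therefore $\inf_sT(s)/s=0$.

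For each integer $n\ge1$, let $s_n$ be the least $s$ with $T(s)=s/n$, and put $T_n=T(s_n)$. Then $s_n\ge n$, so $T_n\to\infty$. Minimality of $s_n$ and monotonicity of $T$ give $T(s)\ge T_n\min\{1,s/s_n\}$ for all $s$. The levels $L=T_n+\log T_n$, with $s_L=s_n$, thus satisfy (R1) and (R2).

Now let $T(s)\sim a\log s$ with $0<a<\infty$, and define $s_L$ by $T(s_L)=L-\log L$. Then $\log s_L\sim L/a$, and (R1) holds. For $s\le s_L/L$, (R2) holds with the constant $e\,\tau(0)$. For larger $s$ it follows from $T(s)\ge T(s_L/L)\sim L$. □

At regular levels, the Gaussian blur can be undone on almost the whole frequency range that the accuracy permits.

**Proposition 5**
Along a regular sequence, consider shared-variance mixtures with $G_K\le\varepsilon=e^{-L}$, and put $\lambda=\sqrt L/(2\pi\sigma)$. Then $\sigma\sqrt L\to0$. Moreover, there are sets $\mathcal I$ of clusters with total proportion $1-O(\varepsilon)$, and numbers $\theta=\theta_L\to1$ with $\theta^2\le1-L^{-1/2}$, such that $\nu=\sum_{c\in\mathcal I}w_c\delta_{\mu_c}$ satisfies

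$$\hat\nu\,\mathbf 1_{\{|\xi|\le\theta\lambda\}}\ \longrightarrow\ \hat p\quad\text{in }L^2(\mathbb R^D).\tag{5}$$

**Proof**
*Step 1: removing peaks.* Partition $\mathbb R^D$ into cubes of side $\sigma$. If the means in a cube $Q$ have total proportion $w(Q)$, then

$$f\ge(2\pi e)^{-D/2}\,w(Q)\,\sigma^{-D}\quad\text{on }Q .$$

Discard the clusters of every cube for which this bound exceeds $4\|p\|_\infty$, and let $\mathcal I$ be the rest. On a discarded cube, $(\sqrt f-\sqrt p)^2\ge f/4$. By Prop. 3, the discarded proportion is $O(\varepsilon)$.

Every cube now has $\nu(Q)\lesssim\sigma^D$. Summing over cubes shows that, for each $\eta\in(0,1]$,

$$\|\nu*\phi_{\eta\sigma}\|_2^2\le\|\nu*\phi_{\eta\sigma}\|_\infty\le M'_\eta,\tag{6}$$

with $M'_\eta$ independent of the mixture. Let $\tilde f=\nu*\phi_\sigma$. Both $\tilde f$ and $p$ are uniformly bounded, and $\|f-\tilde f\|_1\lesssim\varepsilon$. With Prop. 3 this gives

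$$\|\tilde f-p\|_2^2\lesssim\big\|\tilde f^{1/2}-p^{1/2}\big\|_2^2\lesssim\varepsilon.\tag{7}$$

*Step 2: the variance is small.* Put $E(\xi)=1/\hat\phi_\sigma(\xi)=\exp\big(L|\xi|^2/(2\lambda^2)\big)$, so that the transform of $\tilde f$ is $\hat\nu/E$. For $0<\eta<1$, Plancherel's theorem with (6) and (7) gives

$$\tau(s_L)\le O(\varepsilon)+2\int_{|\xi|>s_L}|\hat\nu|^2E^{-2}\le O(\varepsilon)+2M'_\eta\exp\big(-(1-\eta^2)Ls_L^2/\lambda^2\big).$$

Since $e^L\tau(s_L)\to\infty$, we must have $(1-\eta^2)s_L^2<\lambda^2$ for large $L$. As $\eta$ is arbitrary,

$$\limsup s_L/\lambda\le1.\tag{8}$$

By (R1), $\sigma\sqrt L=L/(2\pi\lambda)\to0$.

*Step 3: deconvolution.* Fix $0<\theta<\theta'<\alpha<1$ and write

$$\hat\nu-\hat p=E\,(\hat\nu/E-\hat p)+(E-1)\,\hat p .$$

On the ball $|\xi|\le\theta\lambda$, the first term has squared norm $O(e^{\theta^2L-L})=o(1)$ by (7).

For large $L$, (8) gives $|\xi|^2/\lambda^2\le\theta'\min\{1,|\xi|/s_L\}$ on this ball. Hence (R2) implies

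$$(E(\xi)-1)^2\le E(\xi)^2\le\big(M_\alpha/\tau(|\xi|)\big)^{\theta'/\alpha}.$$

This bound does not depend on $L$, and the substitution $u=\tau(|\xi|)$ shows that

$$\int|\hat p(\xi)|^2\,\tau(|\xi|)^{-\theta'/\alpha}\,d\xi=\int_0^{\tau(0)}u^{-\theta'/\alpha}\,du<\infty .$$

As $\sigma\to0$, we have $E\to1$ pointwise. By dominated convergence, the norm of the second term on the ball also tends to zero.

Since $\lambda\to\infty$, this proves (5) for each fixed $\theta<1$. It then also holds if $\theta\to1$ sufficiently slowly. □

### 5.3 The Linear Programming Bound

We now bound $\sum w_c^2$ from two sides. Truncation limits how many clusters can share the mass, which makes the sum large. Property (5) makes it small.

**Proposition 6**
In the setting of Prop. 5, let $g$ be an auxiliary function of radius $\varrho$, and put $h=\varrho/(\theta\lambda)$. Then

$$(1-o(1))\,\frac{\kappa(\varrho)L^D}{K}\,\|p\|_2^2\ +\ h^{-D}\!\!\sum_{c,c'\in\mathcal I,\ c\ne c'}\!\!w_cw_{c'}\,\hat g\Big(\frac{\mu_c-\mu_{c'}}h\Big)\ \le\ \|p\|_2^2+o(1).\tag{9}$$

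**Proof**
We have $h\to0$, and $g(h\xi)\le0$ for $|\xi|\ge\theta\lambda$. Therefore, by (5),

$$h^{-D}\sum_{c,c'\in\mathcal I}w_cw_{c'}\,\hat g\Big(\frac{\mu_c-\mu_{c'}}h\Big)=\int|\hat\nu|^2g(h\xi)\,d\xi\le\int_{|\xi|\le\theta\lambda}|\hat\nu|^2g(h\xi)\,d\xi\ \to\ \|p\|_2^2 .$$

It remains to bound the diagonal part $h^{-D}\sum_{\mathcal I}w_c^2$ from below.

Let $\mathcal J=\{c\in\mathcal I:\beta_c\le L\varepsilon\}$. By Prop. 3, $\mathcal J$ has total proportion $1-o(1)$. Put $r=\theta\sigma\sqrt{2L}$, so that $r\to0$. On the ball $B(\mu_c,r)$ we have $\mathcal N_c\ge(2\pi\sigma^2)^{-D/2}e^{-\theta^2L}$. Hence, uniformly in $c\in\mathcal J$,

$$|B(\mu_c,r)\setminus A_c|\le(2\pi\sigma^2)^{D/2}Le^{-(1-\theta^2)L}=o(r^D).$$

Each such cluster is thus selected on almost all of its ball.

Fix a continuous, compactly supported $u\ge0$ with $u\not\equiv0$, and let $u_r(y)=\max_{|z-y|\le r}u(z)$. Then

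$$(1-o(1))\,V_Dr^D\sum_{c\in\mathcal J}u(\mu_c)^2\le\sum_c\int_{A_c}u_r^2\le K\int u_r^2=(1+o(1))K\|u\|_2^2 .$$

Prop. 3 implies $\|f-p\|_1\to0$. Together with $\sigma\to0$, this gives $\sum_{\mathcal J}w_cu(\mu_c)\to\int pu$. By the Cauchy–Schwarz inequality,

$$\liminf\ \frac K{V_Dr^D}\sum_{c\in\mathcal J}w_c^2\ \ge\ \frac{(\int pu)^2}{\|u\|_2^2}.$$

The left side does not depend on $u$. Letting $u\to p$ in $L^2(\mathbb R^D)$, we may replace the right side by $\|p\|_2^2$. Finally, $V_D(r/h)^D=\theta^{2D}\kappa(\varrho)L^D$, which yields (9). □

**Corollary 1**
Result A holds.

**Proof**
The upper bound is Prop. 2. The sum in (9) is non-negative. Along any regular sequence we therefore have $\liminf K_{\rm sh}(L)/L^D\ge\kappa(\varrho)$ for every auxiliary function of radius $\varrho$. Now let $\varrho\to\varrho_{\rm LP}$ and use Prop. 4. □

## 6 Applications of the Theoretical Results

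### 6.1 The Structure of Optimal Mixtures

If $K$ is asymptotically minimal, the sum in (9) has to tend to zero. This restricts the distances between nearby means.

**Proposition 7**
Result B holds.

**Proof**
Take $g$ from (F2) and $\varrho=\varrho_{\rm lat}$. With the notation of Props. 5 and 6, define

$$\nu_y=h^{-D}\sum_{c\in\mathcal I}w_c\,\delta_{(\mu_c-y)/h}.$$

*Step 1: three averaged statements.*

(a) Let $\psi$ be continuous and integrable, with $\hat\psi$ supported in $\{|\xi|\le\varrho\}$. The function $y\mapsto\int\psi\,d\nu_y$ has Fourier transform $\hat\nu(\xi)\hat\psi(-h\xi)$. By (5), it converges to $p\int\psi$ in $L^2(\mathbb R^D)$.

(b) Let $g_0(x)=\hat g(x)\min\{1,|x|\}$, and let $B$ be an open ball about the origin. The integral over $y$ of

$$\iint_{B\times B}g_0(x-x')\,d\nu_y(x)\,d\nu_y(x')$$

is at most $|B|$ times the second term of (9). It therefore tends to zero.

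(c) The mass that the discarded clusters would add to $\nu_y(B)$ has integral $O(\varepsilon|B|)$ over $y$.

*Step 2: limit points.* We use (a) for a countable family of Schwartz functions whose transforms are dense in $C_c^\infty(\{|\xi|<\varrho\})$. We also use it for $\psi_0=\chi*(1+|x|^2)^{-D}$, where $\chi\ge0$ is a non-zero Schwartz function with transform supported in that ball. Note that $\psi_0\gtrsim(1+|x|)^{-2D}$.

Every subsequence of levels has a further subsequence along which (a), (b) and (c) hold pointwise for almost every $y$, for all these functions and all balls of integer radius. Fix such a $y$ with $p(y)>0$. By the choice of $\psi_0$, the integrals $\int(1+|x|)^{-2D}d\nu_y$ stay bounded. So the measures $\nu_y/p(y)$ are vaguely relatively compact, and their vague limits are also limits as tempered distributions. By (c) and $h_0/h\to1$, the measures (2) at $Y=y$ are relatively compact with the same limit points.

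It thus suffices to identify each limit point $\omega$. By (a),

$$\hat\omega=\delta_0\quad\text{on }\{|\xi|<\varrho\}.\tag{10}$$

By (b) and lower semicontinuity, $g_0(x-x')=0$ for all $x,x'\in\operatorname{supp}\omega$.

*Step 3: the limit is the lattice.* By (10), $\omega\ne0$. Translating $\omega$ preserves (10), so we may assume $0\in\operatorname{supp}\omega$. By (F2), all squared distances in the support are even integers if $D=8$ or $24$, and all distances are integers if $D=1$. By polarization, all inner products of support points are integers. Hence the group $\Gamma$ generated by the support is contained in

$$\Gamma^*=\{k:\ k\cdot x\in\mathbb Z\ \text{ for all }x\in\Gamma\}.$$

The distribution $\hat\omega$ is $\Gamma^*$-periodic. By (10), $\Gamma^*$ has no non-zero vector shorter than $\varrho$. In particular it contains no line, so $\Gamma$ spans $\mathbb R^D$ and both groups are lattices.

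The inclusion $\Gamma\subseteq\Gamma^*$ shows that $\Gamma^*$ has covolume at most one. Its minimal distance is at least $\varrho_{\rm lat}$, so its covolume is also at least one. Therefore $\Gamma=\Gamma^*$. For $D=1$ this means $\Gamma=\mathbb Z$. Otherwise $\Gamma$ is even and unimodular, and (F4) shows that it is isometric to $\Lambda_D$.

In each case the covering radius of $\Gamma$ is less than $\varrho$, so the $\Gamma$-translates of the ball in (10) cover $\mathbb R^D$. Periodicity gives $\hat\omega=\sum_{k\in\Gamma}\delta_k$, and Poisson summation gives $\omega=\sum_{x\in\Gamma}\delta_x$. □

### 6.2 Mixtures with Individual Variances

With a shared variance, a single very fine lattice has to remove all ripples. With individual variances, we can use many layers, each of which only halves the remaining error.

**Proposition 8**
Result C holds.

**Proof**
*Upper bound.* By Poisson summation, we can fix $a>0$ such that $\sum_{m\in\mathbb Z^D}\phi_a(x-m)\in[0.9,1.1]$ for all $x$. Start with the residual $W_0=1$. Given a continuous, positive, $\mathbb Z^D$-periodic residual $W_j$ and an integer $n$, form the layer

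$$\ell_j(x)=\frac34\sum_{m\in\mathbb Z^D}W_j(m/n)\,\phi_a(nx-m).$$

As $n\to\infty$, its difference from $\frac34W_j(x)\sum_m\phi_a(nx-m)$ tends to zero uniformly. We can thus choose $n=n_j$ with $\frac12W_j\le\ell_j\le\frac78W_j$. The next residual $W_{j+1}=W_j-\ell_j$ is again continuous, positive and periodic, and $W_{j+1}\le2^{-j-1}$.

The first $\lceil2L\rceil$ layers form a periodic pattern with $1-4^{-L}\le S\le1$. Put $R=3\sqrt L$, and keep in layer $j$ the terms with $|n_jx-m|\le aR$. We apply (3) and (4) to the lattice $a^{-1}\mathbb Z^D$. They show that $O(R^D)$ terms are kept in each layer, and that the omitted terms of layer $j$ sum to $O(2^{-j}e^{-R^2/4})$. Neither bound depends on $n_j$.

So $1-S_K=o(e^{-L})$ uniformly for some $K=O(L^{D/2+1})$, and Prop. 1 gives the upper bound.

*Lower bound.* Consider any mixture with $G_K\le\varepsilon=e^{-L}$. Put $v_c=(\det\Sigma_c)^{1/2}$, and let $\mathcal E_c(t)$ be the ellipsoid of Mahalanobis radius $t$ about $\mu_c$. It has volume $V_Dv_ct^D$, and on it

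$$\mathcal N_c\ge(2\pi)^{-D/2}e^{-t^2/2}/v_c.\tag{11}$$

Let $U=\{f>4\|p\|_\infty\}$. Prop. 3 gives $\int_Uf\le8\varepsilon$. If $w_c/v_c$ exceeds a suitable constant, then $\mathcal E_c(1)\subseteq U$ by (11), and cluster $c$ contributes at least a fixed fraction of $w_c$ to this integral. Hence $w_c\lesssim v_c$, except for clusters of total proportion $O(\varepsilon)$.

Let $A'_c=A_c\cap\operatorname{supp}p$ and $\beta'_c=\int_{\mathbb R^D\setminus A'_c}\mathcal N_c$. The two parts of Prop. 3 give $\sum_cw_c\beta'_c\le3\varepsilon$. For large $L$, clusters of total proportion at least $1/2$ therefore satisfy both $w_c\lesssim v_c$ and $\beta'_c\le12\varepsilon$.

For these clusters, (11) gives $|\mathcal E_c(\sqrt L)\setminus A'_c|\lesssim v_ce^{-L/2}$. Thus $|A'_c|\gtrsim v_cL^{D/2}\gtrsim w_cL^{D/2}$, and

$$K\,|\operatorname{supp}p|\ \ge\ \sum_c|A'_c|\ \gtrsim\ L^{D/2}.\qquad\square$$

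## 7 Discussion

We have shown that the number of variational states limits the attainable free energy however many clusters are used. Props. 1 to 6 quantify this limit for a shared variance, Prop. 7 describes the mixtures that attain it, and Prop. 8 shows how it changes with more flexible covariances.

**Relation to 'hard EM'.** For $K=1$ and a shared variance, maximizing the free energy amounts to entropy-constrained vector quantization (Chou, Lookabaugh and Gray, 1989), which favors cells with small second moments. At the other end of the interpolation provided by TV-EM, the geometry is that of a packing problem in frequency space.

**Relation to exact EM.** Without truncation, a shared variance already suffices to approximate $p$ arbitrarily well. Under truncation, the choice of covariances determines the order of $K$. Individual variances lower it from $L^D$ to nearly the square root of that order, and full covariances can save at most one further factor of $L$.

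**Outlook and Conclusion.** Two questions are not settled here. Outside dimensions 1, 2, 8 and 24, Result A and (F1) determine the coefficient of $L$ in $K^{1/D}$ only within a factor of two. For individual variances, a factor of $L$ separates our bounds. All results concern global optima of the expected free energy, in fixed dimension and at high accuracy. The constructions use very many clusters, and we make no claim that TV-EM iterations find them. The lower bounds, however, apply to every learning algorithm that is evaluated by this free energy.

## Appendix: The Upper Limit in Result A Need Not Be a Limit

**Proposition 9**
There is a bounded, compactly supported density with $K_{\rm sh}(L)\le L^{D/2}\log L$ for arbitrarily large $L$.

**Proof**
Let $\mathcal P$ be the set of densities on $[0,1]^D$ that are bounded by 2. It is complete in the $L^1$ metric. Let $U_n$ consist of those $p\in\mathcal P$ for which some shared-variance mixture has $G_K<e^{-L}$, with $L\ge n$ and $K\le L^{D/2}\log L$. For fixed $K$ and $\Theta$ the gap is continuous on $\mathcal P$, so $U_n$ is open. By Baire's theorem, it suffices to show that $U_n$ is dense.

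Continuous densities $q$ with $\max q<2$ and compact support in the open cube are dense in $\mathcal P$. Given such a $q$, take means $tm$ for $m\in\mathbb Z^D$, proportions proportional to $q(tm)$, and $\sigma=at$. Cut off each joint probability at distance $3\sqrt L\,\sigma$ from its mean. Let $\bar f$ be the resulting sum and $p=\bar f/\int\bar f$.

For fixed $a$, at most $K=O(L^{D/2})$ terms of $\bar f$ are non-zero at any point. Hence $f_K\ge\bar f$, and $G_K\le-\log\int\bar f<e^{-L}$ for large $L$, by the Gaussian tail bound. Now choose first $a$ large, then $L$ large, and then $t$ small. The density $p$ is then supported in the cube and uniformly as close to $q$ as we wish, and it belongs to $U_n$. □
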